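# The run complexity of one-shot black-box optimization under interactions and an unknown link

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive simulators must often be optimized from a single batch of runs. Kim, Mak, Schuetz and Poon (2025) proposed doing this through marginal means, under the model $f=\phi\{h_1(x_1)+\cdots+h_d(x_d)+\zeta(\mathbf x)\}$ with an unknown increasing link $\phi$ and an interaction term $\zeta$. Their rate requires $\zeta=0$ and has constants that depend on $d$. We determine the run complexity of the model with interactions, jointly in dimension, accuracy and interaction size. If the main effects have $k$ bounded derivatives and $|\zeta|\le\delta$, the number of one-shot runs needed for an optimality gap of $\epsilon d$ is
$$d\cdot\exp\left[\Theta\left\{\log\frac1\epsilon+\frac\delta\epsilon\log\left(1+\frac{\delta}{d\,\epsilon^{1+1/k}}\right)\right\}\right],$$
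with constants depending only on $k$. A budget proportional to $d$ therefore suffices exactly when $\delta=\mathcal O(\sqrt d)$. The upper bound is attained by one linear program that uses only the ranks of the responses. Sequential sampling and knowledge of the link can reduce the logarithm of the budget by at most a constant factor. The main tool is a dimension-free stability theorem for additive representations of an ordering. We also show that, in high dimensions, marginal means of ranks come within a logarithmic factor of the optimal gap.

## 1 Introduction

Computer experiments now guide the design of many physical systems, and a single run can take hundreds of CPU hours. When a decision is due soon, all runs have to be launched in parallel. The experimenter then observes a deterministic function $f$ at $n$ preselected points of a domain $\mathcal X\subset\mathbb R^d$, and must propose a point $\hat{\mathbf x}$ with a small *optimality gap* $f(\hat{\mathbf x})-\inf_{\mathcal X}f$. This is one-shot black-box optimization. Budgets are commonly a small multiple of $d$, as in the $n=10d$ rule of Loeppky et al. (2009).

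Smoothness alone cannot make such a budget sufficient, so some structure is needed. A long tradition in parameter design assumes that main effects dominate, and optimizes each input through its marginal mean (Taguchi, 1986; Wu et al., 1990; Mak and Wu, 2019). Kim et al. (2025) brought this idea to continuous simulators in their Black-box Optimization via Marginal Means (BOMM) method. They require near-additivity only after an unknown monotone transformation, and report good performance at $n=10d$ even when interactions are present.

Two questions behind this performance remain open. The first is whether a budget proportional to $d$ can be enough, which a rate with $d$-dependent constants cannot tell us. The second is how much interaction can be tolerated. Kim et al. prove consistency when interactions do not move the minimizers of the marginal means, and leave rates under interactions to future work.

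We answer both questions for smooth main effects and bounded interactions. The required number of one-shot runs is $d$ times a factor whose logarithm we determine up to constants. Over a wide range of budgets, this gives the minimax optimality gap
$$d\left\{\frac{\delta^2}{d\log(n/d)}\right\}^{k/(2k+1)},$$
up to constants depending only on the smoothness $k$. No lower bound is imposed on the slope of the link or on the size of any main effect, and the interactions may move the minimizer.

The main difficulty is the link. It can distort the responses so much that only their ordering is reliable, and the interactions corrupt this ordering as well. We prove that two additive functions which rarely order a random pair in clearly opposite ways must be nearly proportional, apart from at most one input. The error bound does not grow with $d$. This reduces optimization to a linear program whose objective is a contrast of two tail means.

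Section 2 sets up the model and reviews earlier guarantees. Section 3 gives the estimator, the main theorem and the two structural results behind it. Section 4 treats a simpler marginal means estimator, and Section 5 concludes. Proofs are in the appendices.

## 2 Background and Motivation

### 2.1 Transformed near-additive modeling

Let $\mathcal X=[0,1]^d$ and fix an integer $k\ge1$. Following Lin and Joseph (2020) and Kim et al. (2025), we consider
$$f=\phi\circ h,\qquad h=g+\zeta,\qquad g(\mathbf x)=\sum_{l=1}^d h_l(x_l),\tag{1}$$
under the following assumptions.

**Assumption 1.** Each $h_l$ lies in $C^k[0,1]$, with $\|h_l^{(j)}\|_\infty\le1$ for $j=1,\dots,k$.

**Assumption 2.** The interaction $\zeta$ is a Borel function with $|\zeta|\le\delta$ on $\mathcal X$.

**Assumption 3.** The link $\phi$ is strictly increasing and 1-Lipschitz.

Call this class $\mathcal F_\delta$. Constants can be absorbed into $\phi$, so we may take $\int h_l=0$. The Lipschitz condition only converts a gap in $h$ into a gap in $f$. Our upper bounds hold on the scale of $h$ for every strictly increasing link.

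The additive part has range at most $d$, so we write the target gap as $\epsilon d$. Let $N_{\rm os}(\epsilon,\delta)$ be the least $n$ for which some one-shot method has expected gap at most $\epsilon d$ for every $f\in\mathcal F_\delta$. Define $N_{\rm seq}(\epsilon,\delta)$ in the same way for sequential methods, which choose each run after seeing all earlier responses. Methods may be randomized, may use any design, and observe $f$ exactly.

Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. We write $\operatorname{osc}(z)=\sup z-\inf z$ and $\Delta z=z(\mathbf x)-z(\mathbf y)$. Inside probabilities, $\mathbf x$ and $\mathbf y$ are replaced by independent uniform points $\mathbf X$ and $\mathbf Y$. For an additive function $z=\sum_l z_l$, we put $z_A=\sum_{l\in A}z_l$ and $z_{-A}=z-z_A$.

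### 2.2 Existing guarantees

For $\zeta=0$ and a smooth link, Horowitz and Mammen (2007) obtained univariate regression rates in $L^2$. Building on this, Kim et al. (2025) state the optimization rate $\mathcal O_P(n^{-k/(4k+2)})$, with constants depending on $f$ and $d$. We do not rely on that rate, whose proof uses an embedding $W^{1,2}\subset L^\infty$ that holds only for $d=1$. Kim and Mak (2026) prove posterior contraction rates for transformed additive isotonic functions, again with $d$ fixed and no interactions.

The closest work on bounded departures from a model has no link. A function on $\{0,1\}^d$ within $\delta$ of a linear function can be learned to uniform error $\mathcal O(\delta\sqrt d)$, and polynomially many queries improve this by at most logarithmic factors (Chierichetti et al., 2015). Feige et al. (2017) reach that error with $\mathcal O(d)$ nonadaptive queries. Du et al. (2020) and Lattimore et al. (2020) show a similar square-root amplification for general linear features, with exponential lower bounds for suitably chosen features. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) study kernel models.

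Our lower bounds borrow from this literature the device of hiding a concentrated signal under the perturbation. Its upper bounds regress on the values of the nearly linear function, which are not observed in (1).

### 2.3 Motivating examples

Take $g(\mathbf x)=\sum_l\sigma_l(x_l-1/2)$ with independent random signs, so that $\min g=-d/2$. For any one-shot design, the smallest evaluated value of $g$ has expectation at least $-\sqrt{d\log(n)/2}$. Picking the winner thus needs exponentially many runs even without interactions.

Varying one input at a time from the center solves this example with $d+1$ runs. However, an interaction of size $\delta=1/2$ can cancel $g$ at all of these runs. We will see that interactions of order $\sqrt d$ can in fact be tolerated.

Finally, the additive part cannot always be estimated. If only one input is active, $h_1$ and $h_1^3$ induce the same ordering. A guarantee over all of $\mathcal F_\delta$ must cover this case and every case near it.

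## 3 Black-box Optimization via Tail Contrasts

The cost of interactions will be measured by
$$\Lambda=\Lambda(\epsilon,\delta)=\frac\delta\epsilon\log\left(1+\frac{\delta}{d\,\epsilon^{1+1/k}}\right).\tag{2}$$

### 3.1 The tail contrast estimator

Given $\epsilon$ and $\delta$, set
$$\tau=8\max(\delta,\epsilon^2\sqrt d),\qquad M=\lceil8d/\tau\rceil,\qquad\alpha=(\epsilon e^{-\Lambda})^{\kappa_1},\qquad q=\lceil\alpha n\rceil.\tag{3}$$
The constant $\kappa_1$, and $\kappa_2$ below, depend only on $k$ and are fixed in Appendix A.

Let $\mathcal V$ be the set of functions $z$ on $[0,1]$ such that:

- $\int z=0$ and $|z^{(j)}(0)|\le1$ for $1\le j<k$;
- $z^{(k-1)}$ is absolutely continuous;
- $z^{(k)}$ is constant on each of $M$ equal cells, with values in $[-1,1]$.

This set is a linear image of the cube $[-1,1]^{M+k-1}$, and its members are 3-Lipschitz by Taylor's formula. Let $\mathcal G$ be the set of additive functions on $\mathcal X$ with components in $\mathcal V$.

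> **Algorithm 1 (tail contrast estimator).**
>
> 1. Evaluate $f$ at $n$ independent uniform points. Sort them so that $f(\mathbf x_{(1)})\le\cdots\le f(\mathbf x_{(n)})$.
> 2. Let $\mathcal K=\{v\in\mathcal G: v(\mathbf x_{(i)})\le v(\mathbf x_{(j)})+\tau/2\text{ for all }i<j\}$.
> 3. Find $\hat v\in\mathcal K$ maximizing the tail contrast
> $$\mathrm{TC}(v)=\frac1q\sum_{i=1}^q\{v(\mathbf x_{(n+1-i)})-v(\mathbf x_{(i)})\}.$$
> 4. If $\hat v(\mathbf x_{(1)})\le\min\hat v+\kappa_2\epsilon d$, return $\mathbf x_{(1)}$. Otherwise, return a point that minimizes each component of $\hat v$.

Step 3 is a linear program of size polynomial in $n$, $d$ and $1/\epsilon$. Fitting additive functions to an ordering goes back to Kruskal (1965), and Jacquet-Lagrèze and Siskos (1982) do so by linear programming. Here the slack $\tau/2$ makes the zero function feasible, so feasibility alone says little. The objective selects a feasible function that separates the best and worst runs as widely as possible. It is suggested by the tail means of Mak and Wu (2019) and Kim et al. (2025). Step 4 handles functions that are essentially one-dimensional.

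### 3.2 Run complexity and optimization rate

**Theorem 1.** *There are constants $c_0,c,C>0$, depending only on $k$, such that the following hold for all $d\ge1$, $0<\epsilon\le c_0$ and $0\le\delta\le c_0\epsilon d$.*

*(a) The one-shot run complexity satisfies*
$$d\,\epsilon^{-c}e^{c\Lambda}\le N_{\rm os}(\epsilon,\delta)\le d\,\epsilon^{-C}e^{C\Lambda}.$$
*The upper bound is attained by Algorithm 1, run with a constant multiple of $\epsilon$ as its target.*

*(b) The sequential run complexity satisfies $N_{\rm seq}(\epsilon,\delta)\ge c\max\{d,\epsilon^{-1/k},e^{c\Lambda}\}$. Hence*
$$\log N_{\rm seq}\asymp\log N_{\rm os}\asymp\log(d/\epsilon)+\Lambda.$$

*(c) All these lower bounds hold when $\phi$ is known to be the identity. For $\delta\ge\epsilon$, the bound $N_{\rm seq}\ge ce^{c\Lambda}$ also holds under the further restrictions that the partial derivatives of $\zeta$ of orders $1,\dots,k$ are bounded by $C$, and that $f$ has a unique minimizer whose coordinates uniquely minimize the marginal means of $f$.*

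Appendix A contains the proof. A restriction of the form $\delta\lesssim\epsilon d$ is necessary. If $f=-\delta\mathbf 1\{\mathbf x=\mathbf x_0\}$ with $\mathbf x_0$ uniform, no finite budget gives an expected gap below $\delta$.

The theorem has three main consequences. First, it locates the curse of dimensionality. For fixed $\epsilon$, $\Lambda$ is of order $\delta^2/d$. Therefore $\mathcal O(d)$ one-shot runs suffice if and only if $\delta=\mathcal O(\sqrt d)$. Polynomially many runs, one-shot or sequential, suffice if and only if $\delta=\mathcal O(\sqrt{d\log d})$. The ratio $\delta^2/d$ compares the squared interaction size with the variance of $d$ unit-size main effects. It is a worst-case analogue of the variance ratio that Kim et al. use as a diagnostic.

Second, a uniform random design and the ranks of its responses are enough. Up to a constant factor in the logarithm of the budget, they match any sequential method that knows the link.

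Third, the last restriction in (c) implies the "first-order dominating" condition of Kim et al. For $C^k$ functions, that condition therefore does not prevent exponential cost. The size of the interactions has to be controlled as well.

Constant factors in the exponent of the budget become constant factors in the gap. This gives the following rate, proved in Appendix B.

**Corollary 1.** *Let $\eta=\delta^2/d>0$ and $L=\log(n/d)$. Suppose that*
$$\max\{\eta,\;C\log(2+1/\eta)\}\le L\le(\delta d^k)^{1/(k+1)}.$$
*Then, over one-shot methods with $n$ runs,*
$$\inf_{\hat{\mathbf x}}\sup_{f\in\mathcal F_\delta}\mathbb E\{f(\hat{\mathbf x})-\inf f\}\asymp d\,(\eta/L)^{k/(2k+1)}.$$
*If also $n\ge d^2$, the same holds over sequential methods.*

The exponent is that of nonparametric regression, although the simulator has no noise. Interactions act like noise with effective sample size $d\log(n/d)/\delta^2$.

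### 3.3 Stability and extrapolation of additive functions

The upper bound rests on two results. Call a function $z$ *$(D,p)$-flat* if $z(\mathbf X)$ lies in some interval of length $D$ with probability at least $1-p$.

A classical theorem of Debreu (1960) says that two continuous additive functions inducing the same ordering are affinely related, provided at least two inputs are active; see also Luce and Tukey (1964). The next result is a quantitative version. It allows both a margin of error and a small probability of disagreement, and it needs no condition on which inputs are active.

**Proposition 2 (stability).** *Let $u$ and $v$ be additive functions with 3-Lipschitz components. Let $\tau>0$ and $0<\beta\le10^{-2}\min(1,\tau^2/d)$, and suppose that*
$$\mathbb P(\Delta u>\tau,\ \Delta v<-\tau)<\beta^{20}/2.\tag{4}$$
*Then there are $\lambda,\mu\in[0,1]$ and a set $J$ of at most one input such that, with $\omega=\lambda u-(1-\lambda)v$, $s=u+v$ and $C_0=400$:*

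*(i) the functions $\omega_{-J}$, $\mu u_{-J}$ and $\mu v_{-J}$ are $(C_0\tau,6\beta)$-flat;*

*(ii) for all $\mathbf x,\mathbf y\in\mathcal X$, we have $|\Delta\omega_J|\le C_0(\tau+\mu|\Delta s_J|)$ and $\min(\Delta u_J,-\Delta v_J)\le5\tau$.*

The proof, in Appendix C, splits the inputs into two groups and uses each group to measure increments of the other. The width $C_0\tau$ does not grow as $\beta$ decreases or $d$ increases. This is what makes the exponent in Theorem 1 sharp.

Flatness concerns typical points, whereas a minimizer in high dimensions is far from typical. The second result, an inequality of Remez type proved in Appendix D, extends flatness to the whole cube.

**Proposition 3 (extrapolation).** *Let $z$ be additive, with 3-Lipschitz components in $W^{k,\infty}[0,1]$ satisfying $\|z_l^{(k)}\|_\infty\le1$. Let $0<\epsilon\le1$, $0<\tau\le8\epsilon d$ and $D\ge\tau$. There is a constant $C_*$, depending only on $k$, such that if $z$ is $(D,p)$-flat with*
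$$p\le\min(1,\tau^2)\exp[-C_*\{1+\Lambda(\epsilon,\tau)\}],\tag{5}$$
*then $\operatorname{osc}(z)\le C\epsilon d\,D/\tau$.*

## 4 Practical Implementation

The exponent $C$ in Theorem 1 is large, and we have not tried to reduce it. When the dimension is high and the interactions are moderate, a much simpler estimator has small explicit exponents. It applies BOMM to ranks, in the spirit of link-free regression (Li and Duan, 1989).

Take $n$ independent uniform points, with centered ranks $R_i=n^{-1}\sum_j\operatorname{sign}\{f(\mathbf x_i)-f(\mathbf x_j)\}$. Let $b_1,\dots,b_{km-1}$ be an orthonormal basis of the mean-zero piecewise polynomials of degree less than $k$ on $m$ equal cells of $[0,1]$. Define
$$\hat r_l(t)=\sum_jb_j(t)\,\frac1n\sum_{i=1}^nR_i\,b_j(x_{i,l}),\qquad\hat x_l\in\arg\min_t\hat r_l(t).\tag{6}$$
At a cell boundary, $\hat r_l$ is taken to be the smaller one-sided limit. For fixed $k$, this requires one sort and $\mathcal O(nd+md)$ further operations.

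**Theorem 4.** *For all $n,d,m\ge1$ and $f\in\mathcal F_\delta$, the estimator (6) satisfies*
$$\frac1d\,\mathbb E\{f(\hat{\mathbf x})-\inf f\}\le C\left\{m^{-k}+(1+\delta)\sqrt{\frac md}+m\sqrt{\frac dn}\right\}.$$
*If $1+\delta\le\sqrt d$ and $n\ge d$, a suitable choice of $m$ bounds the right side by*
$$C\left[\left\{\frac{(1+\delta)^2}{d}\right\}^{k/(2k+1)}+\left(\frac dn\right)^{k/(2k+2)}\right].$$

Appendix E gives the proof. The budget enters only through the number of runs per input. For $1\le\delta\le\sqrt d-1$ and budgets in the range of Corollary 1, the first term dominates. Marginal mean ranks are then within a factor $CL^{k/(2k+1)}$ of the minimax gap, without any estimate of the link.

## 5 Conclusion

We have determined the run complexity of transformed near-additive optimization, up to constants in the exponent and with the exact linear factor in $d$ for one-shot methods. Interactions of order $\sqrt d$ are the largest that a budget proportional to $d$ can absorb. Beyond order $\sqrt{d\log d}$, no method succeeds with a polynomial budget.

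These are worst-case results for deterministic simulators, and we have not tested the estimators numerically. Algorithm 1 also needs $k$ and a bound on $\delta$. Natural next problems are the sharp constants in the exponent, simulators with output noise, and analytic classes such as the squared-exponential kernel space used by Kim et al., to which our lower bounds do not apply.

## Appendix A. Proof of Theorem 1

From $\log(1+ty)\le t\log(1+y)$ for $t\ge1$, we have
$$t\Lambda(\epsilon,\delta)\le\Lambda(\epsilon/t,\delta)\le t^3\Lambda(\epsilon,\delta),\qquad\Lambda(\epsilon,t\delta)\le t^2\Lambda(\epsilon,\delta).\tag{7}$$

### A.1 Upper bound

Assume $\epsilon\le1/2$ and $\delta\le\epsilon d$, and put $\beta=\alpha^4$. We show that Algorithm 1 has expected gap at most $C\epsilon d$ whenever $n\ge d\beta^{-44}$. Replacing $\epsilon$ by $\epsilon/C$ and using (7) then gives the upper bound in (a).

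**Step 1: parameters and approximation.** By (3), $\tau\le8\epsilon d$ and $\tau^2/d\ge64\epsilon^4$. Since $\Lambda(\epsilon,\epsilon^2\sqrt d)\le\epsilon^{2-1/k}\le1$, we also have $\Lambda(\epsilon,\tau)\le64(\Lambda+1)$. We can therefore fix $\kappa_1$ so large that
$$\alpha\le\epsilon,\qquad\alpha\le10^{-2}\min(1,\tau^2/d),\qquad p=6\alpha\text{ satisfies (5)}.$$

Let $u_l\in\mathcal V$ have the same derivatives of orders $1,\dots,k-1$ at zero as $h_l$, and let $u_l^{(k)}$ be the cellwise average of $h_l^{(k)}$. The integral of $h_l^{(k)}-u_l^{(k)}$ over any interval $[0,t]$ is at most $1/M$ in absolute value. Hence $h_l-u_l$ is within $1/M$ of a constant. With $u=\sum_lu_l$,
$$\operatorname{osc}(h-u)\le2d/M+2\delta\le\tau/2.$$
Since $\phi$ is strictly increasing, $u\in\mathcal K$ for every design. It suffices to bound $u(\hat{\mathbf x})-\min u$.

**Step 2: a good event.** Let $C_1=C_0+1$, and let $\mathbb E_n$ denote the average over the design. We claim that the following hold with probability at least $1-C\beta$.

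- (E1) Condition (4) holds for $u$ and every $v\in\mathcal K$.
- (E2) Every $z\in\mathcal G$ satisfies $(\mathbb E_n-\mathbb E)(|z|-C_1\tau)_+\le\sqrt{\beta d}$.
- (E3) The empirical distribution functions of $u(\mathbf X)$ and of each input are uniformly within $\beta$ of the true ones.

Each $z_l\in\mathcal V$ can be written as $z_l(t)=z_l(0)+\int_0^1z_l'(y)\mathbf 1\{y\le t\}\,dy$, with $|z_l(0)|\le3$ and $|z_l'|\le3$. The Rademacher complexity of $\mathcal G$ on any $n$ points is thus at most $6d/\sqrt n$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the supremum in (E2) has mean at most $Cd/\sqrt n\le C\sqrt d\,\beta^{22}$. Markov's inequality gives (E2).

For (E1), let $\psi$ equal 0 below $\tau/2$ and 1 above $\tau$, and be linear in between. The function $\mathbf 1\{\Delta u>\tau\}\psi(-\Delta v)$ dominates the indicator of the event in (4). For $v\in\mathcal K$ it vanishes on every pair of design points. Indeed, $\Delta u>\tau$ forces the first point to be ranked after the second, and then $-\Delta v\le\tau/2$. Now apply symmetrization and contraction over $v\in\mathcal G$ to the $\lfloor n/2\rfloor$ independent pairs $(\mathbf x_{2i-1},\mathbf x_{2i})$. The supremum over $\mathcal K$ of the probability in (4) has mean at most $Cd/(\tau\sqrt n)\le C\beta^{21}$. Markov's inequality gives (E1).

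By the Dvoretzky–Kiefer–Wolfowitz inequality, (E3) fails with probability at most $2(d+1)e^{-2n\beta^2}\le2\beta$.

The gap never exceeds $d+2\delta\le3d$, so the complement of these events contributes at most $C\epsilon d$ to its mean. Assume (E1)–(E3) from now on, and apply Proposition 2 to $u$ and $v=\hat v$. The three functions in part (i) belong to $\mathcal G$, because $\mathcal V$ is convex and symmetric. Proposition 3 gives
$$\operatorname{osc}(\omega_{-J}),\ \operatorname{osc}(\mu u_{-J}),\ \operatorname{osc}(\mu\hat v_{-J})\le C\epsilon d.\tag{8}$$

**Step 3: the case $\mu>1/(8C_0)$.** By (8), $u_{-J}$ and $\hat v_{-J}$ have oscillation at most $C_2\epsilon d$, for a constant $C_2$ that does not involve $\kappa_2$. Let $z$ be $u$ or $\hat v$. By (E3), every subinterval of $[0,1]$ of length $\min(1,\tau/3)>2\beta$ contains a design value of each input. Some design point therefore has $z_J\le\min z_J+\tau$. Since $z\in\mathcal K$,
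$$z(\mathbf x_{(1)})\le\min z+C_2\epsilon d+3\tau/2\le\min z+(C_2+12)\epsilon d.$$
Fix $\kappa_2=C_2+12$. Taking $z=\hat v$ shows that the algorithm returns $\mathbf x_{(1)}$. Taking $z=u$ bounds its gap.

**Step 4: the case $\mu\le1/(8C_0)$ and $\lambda>1/4$.** Take $\mathbf x=\hat{\mathbf x}$, and let $\mathbf y$ minimize $u$. Both possible outputs satisfy $\hat v(\hat{\mathbf x})\le\min\hat v+\kappa_2\epsilon d$. By additivity, $\Delta\hat v_J$ and $\Delta\hat v_{-J}$ are each at most $\kappa_2\epsilon d$. Then (8) gives
$$\lambda\Delta u_{-J}=\Delta\omega_{-J}+(1-\lambda)\Delta\hat v_{-J}\le C\epsilon d.$$
If $\Delta u_J>5\tau$, part (ii) gives $\Delta\hat v_J\ge-5\tau$, so $|\Delta\hat v_J|\le C\epsilon d$. The other inequality in (ii) then gives $\Delta u_J/4\le C\epsilon d+\Delta u_J/8$. In either case $\Delta u_J\le C\epsilon d$, and so $\Delta u\le C\epsilon d$.

**Step 5: the case $\mu\le1/(8C_0)$ and $\lambda\le1/4$.** We show that every point is nearly optimal. Write $\Delta_iz=z(\mathbf x_{(n+1-i)})-z(\mathbf x_{(i)})$ and $\|z\|_*=q^{-1}\sum_{i\le q}|\Delta_iz|$.

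Suppose $z\in\mathcal G$ is $(C_0\tau,6\beta)$-flat, with associated event $F$. Since $\mathbb Ez=0$ and $\mathbb Ez^2\le9d/4$,
$$|\mathbb Ez\mathbf 1_F|\le\mathbb E|z|\mathbf 1_{F^c}\le4\sqrt{\beta d}\le0.4\tau.$$
Hence $|\mathbb E(z\mid F)|\le\tau$, and $|z|\le C_1\tau$ on $F$. By (E2), $\mathbb E_n(|z|-C_1\tau)_+\le5\sqrt{\beta d}$. It follows that
$$\|z\|_*\le2C_1\tau+5\sqrt{\beta d}/\alpha\le C\tau.$$

Apply this to the three functions in (i). Using (ii) and $s_J=s-s_{-J}$, we obtain
$$|\mathrm{TC}(\omega)|\le\|\omega_{-J}\|_*+C_0\left(\tau+\mu\|s\|_*+\|\mu s_{-J}\|_*\right)\le C\tau+\|s\|_*/8.$$
Since $u,\hat v\in\mathcal K$, each $\Delta_is$ is at least $-\tau$. Since $\hat v$ is a maximizer, $\mathrm{TC}(\hat v)\ge\max\{\mathrm{TC}(u),0\}$. Thus $\|s\|_*\le2\mathrm{TC}(\hat v)+2\tau$, and
$$\tfrac12\mathrm{TC}(\hat v)\le(1-\lambda)\mathrm{TC}(\hat v)-\lambda\mathrm{TC}(u)=-\mathrm{TC}(\omega)\le C\tau+\tfrac14\mathrm{TC}(\hat v).$$
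This gives $\mathrm{TC}(u)\le C\tau$.

Because $u\in\mathcal K$, its values at the middle $n-2q$ runs lie between its lower tail mean minus $\tau/2$ and its upper tail mean plus $\tau/2$. By (E3), $u$ is $(C\tau,6\alpha)$-flat. Proposition 3 gives $\operatorname{osc}(u)\le C\epsilon d$, which completes the upper bound.

### A.2 Lower bounds

Take $\phi$ to be the identity, put $a=8\epsilon$, and let $c_0$ be small. We place priors on $f$, so we may condition on the random seed and treat the method as deterministic.

We use the following inequality (Russo and Zou, 2016; Xu and Raginsky, 2017). Suppose that for each fixed $x$, $G(\theta,x)$ is a sum of $p$ independent centered variables bounded by $b$. Then any $\hat x$ satisfies
$$|\mathbb EG(\theta,\hat x)|\le b\sqrt{2p\,\mathrm{MI}(\theta;\hat x)},\tag{9}$$
where MI denotes mutual information.

**Step 1: $N_{\rm os}\ge cd\epsilon^{-1/k}$ and $N_{\rm seq}\ge cd$.** For one-shot methods take $m=\lfloor c\epsilon^{-1/k}\rfloor$, and for sequential methods take $m=1$. Split $[0,1]$ into $m$ equal cells. In the two halves of cell $i$, place rescaled copies $b_i^+$ and $b_i^-$ of a fixed smooth nonnegative bump of height one.

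Let $p=dm$. Independently draw uniform cells $i_1,\dots,i_d$ and variables $\xi_{li}$ uniform on $[-2,-1]\cup[1,2]$. Write $\sigma_{li}=\operatorname{sign}\xi_{li}$. Set $\zeta=0$ and
$$h_l=-a\sum_{i=1}^m\left\{(3\cdot\mathbf 1_{i=i_l}+\xi_{li})\,b_i^++(3\cdot\mathbf 1_{i=i_l}-\xi_{li})\,b_i^-\right\}.$$
Assumption 1 holds when $c$ and $c_0$ are small. Input $l$ contributes at least $2a$ to the gap unless $\hat x_l$ lies in the half of cell $i_l$ indicated by $\sigma_{l,i_l}$.

Reveal the cells $i_l$ after the runs. The data then amount to at most $n$ linear forms in $\xi$. In both cases these forms do not depend on the $i_l$. Suppose $n\le p$. By orthonormalizing, and adding forms if needed, we may assume that the method sees a vector $W$ of $n$ orthonormal forms, possibly chosen adaptively. Since $|W|^2\le4p$, the differential entropy of $W$ is at most $\frac n2\log(8\pi ep/n)$.

Given $\sigma$, the vector $\xi$ is uniform on a unit cube. Apply Fubini's theorem one form at a time. The conditional density of $W$ at any point is then the volume of a section of that cube by an affine subspace of codimension $n$. Every such section has volume at most $2^{n/2}$. This is the theorem of Ball (1989) for central sections, and parallel sections are no larger by the Brunn–Minkowski inequality. Therefore
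$$\mathrm{MI}(\sigma;W)\le\frac n2\log(16\pi ep/n),$$
which is at most $p/8$ when $n\le cp$.

In that case, (9) shows that every guess of $\sigma$ based on $W$ makes at least $p/4$ errors on average. The cells $i_l$ are uniform and independent of $(\xi,W)$. The method therefore misses the correct half-cell for at least $d/4$ inputs on average. Its expected gap is at least $ad/2>\epsilon d$, which proves both bounds.

**Step 2: a second prior.** Fix a smooth function $b$ supported in $(0,1)$, with $|b|\le1$, that attains each of the values $1$ and $-1$ exactly once. Take $m=\lfloor c\epsilon^{-1/k}\rfloor$ and
$$h_l(t)=a\,\sigma_l\,b(mt-i_l+1),$$
where the signs $\sigma_l$ and cells $i_l$ are independent and uniform. Call these parameters $\theta$. Assumption 1 holds, and $\min g=-ad$.

For fixed $\mathbf x$, $g(\mathbf x)$ is a sum of independent symmetric variables bounded by $a$, with total variance at most $a^2d/m$. Bennett's inequality gives
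$$\mathbb P\{|g(\mathbf x)|\ge t\}\le2\exp\left\{-\frac t{2a}\log\left(1+\frac{tm}{ad}\right)\right\}.$$
For $\delta>0$ and integers $j\ge1$, it follows that
$$\mathbb P\{|g(\mathbf x)|\ge j\delta/2\}\le2e^{-j\Lambda'},\qquad\Lambda'=\frac\delta{4a}\log\left(1+\frac{\delta m}{2ad}\right)\ge c\Lambda.\tag{10}$$

**Step 3: $N_{\rm seq}\ge c\epsilon^{-1/k}$.** Take $f=g$. Fix $l$ and the parameters of the other inputs, and run the method on $g-h_l$. Its runs and output meet at most $n+1$ open cells of input $l$. If cell $i_l$ is not among them, the method behaves identically on $g$, and $h_l(\hat x_l)=0$. The expected gap is thus at least $ad\{1-(n+1)/m\}$. A gap of $\epsilon d$ requires $n+1\ge7m/8$.

**Step 4: $N_{\rm seq}\ge ce^{c\Lambda}$, and part (c).** We may assume $\delta>0$. Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $\chi'=1$ on $[-1/2,1/2]$, and $\chi'=0$ outside $[-1,1]$. Take $\zeta=-\delta\chi(g/\delta)$. Then $f=0$ wherever $|g|\le\delta/2$.

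Run the method on the zero function. If $n+1\le e^{\Lambda'}/4$, then by (10), with probability at least $1/2$ the function $f$ vanishes at all these runs and at the output. On that event the method behaves identically on $f$, and its gap is at least $ad-\delta\ge7\epsilon d$. Hence $N_{\rm seq}+1>e^{\Lambda'}/4$. Since $N_{\rm seq}\ge1$ by Step 1, the bound follows.

Here $f=\Psi(g)$, where $\Psi(t)=t-\delta\chi(t/\delta)$ is nondecreasing, and strictly increasing for $t\le-\delta$. Since $ad>\delta$, the unique minimizer of $g$ is also the unique minimizer of $f$. The event $g_{-\{l\}}(\mathbf X)-a<-\delta$ has positive probability. The marginal mean $\mathbb E\Psi\{h_l(t)+g_{-\{l\}}(\mathbf X)\}$ is therefore minimized only where $h_l(t)=-a$.

By the chain rule, a partial derivative of $\zeta$ of order $j\le k$ is bounded by $C\sum_{i=1}^j\delta^{1-i}a^im^j$. This is at most $C$ when $\delta\ge\epsilon$, which proves (c).

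**Step 5: $N_{\rm os}\ge cde^{\Lambda'/2}$.** If $\Lambda'<1$, this follows from Step 1. Otherwise let $f$ be $g$ rounded to the nearest multiple of $\delta$. For fixed $\mathbf x$, (10) gives $p_j:=\mathbb P\{f(\mathbf x)=j\delta\}\le2e^{-|j|\Lambda'}$ for $j\ne0$. The entropy of $f(\mathbf x)$ is at most
$$\sum_{j\ne0}(\sqrt{p_j}+p_j)\le Ce^{-\Lambda'/2}.$$
For a one-shot design, $\mathrm{MI}(\theta;\hat{\mathbf x})\le Cne^{-\Lambda'/2}$. If this is at most $d/8$, then (9) gives $\mathbb Eg(\hat{\mathbf x})\ge-ad/2$. The expected gap is then at least $ad/2-\delta>\epsilon d$, which proves the bound.

The geometric mean of the one-shot bounds in Steps 1 and 5 is $cd\epsilon^{-1/(2k)}e^{\Lambda'/4}$. For small $c_0$ this gives the lower bound in (a). Steps 1, 3 and 4 give the lower bound in (b). The remaining claim in (b) follows from $N_{\rm seq}\le N_{\rm os}$. ∎

## Appendix B. Proof of Corollary 1

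Put $\epsilon_0=(\eta/L)^{k/(2k+1)}\le1$ and $y=\delta/(d\epsilon_0^{1+1/k})$. Then $y\delta/\epsilon_0=L$, and the condition $L^{k+1}\le\delta d^k$ is equivalent to $y\le1$. Thus
$$L\log2\le\Lambda(\epsilon_0,\delta)\le L,\qquad\delta\le\epsilon_0d.$$
Also, $\log(1/\epsilon_0)\le\frac12\log(L/\eta)$. This is an arbitrarily small multiple of $L$ when the constant in the hypothesis is large. Let $t\ge1/c_0$ be a large constant.

For the upper bound, take $\epsilon=t\epsilon_0$. If $\epsilon>c_0$, the trivial bound $3d$ suffices. Otherwise, Theorem 1 and (7) give $\log(N_{\rm os}/d)\le C\log(1/\epsilon_0)+CL/t\le L$.

For the lower bound, take $\epsilon=\epsilon_0/t$. If $\delta>c_0\epsilon d$, use the fact that the minimax gap is at least $\delta$. Otherwise $\Lambda(\epsilon,\delta)\ge tL\log2$. For large $t$, Theorem 1 gives $N_{\rm os}>de^L=n$ and $N_{\rm seq}>e^{2L}$. The last quantity is at least $n$ when $n\ge d^2$. ∎

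## Appendix C. Proof of Proposition 2

We may center all components. Put $r=u-v$. The components of $s$ and $r$ are 6-Lipschitz, so each has variance at most 9. For real $a$ and $b$, the quantity $|a-b|-|a+b|$ equals $2\min(|a|,|b|)$ if their signs differ, and is nonpositive otherwise. By symmetry in $\mathbf X$ and $\mathbf Y$, (4) becomes
$$\mathbb P(|\Delta r|>|\Delta s|+2\tau)<\beta^{20}.\tag{11}$$
We use $\tau\ge10\sqrt{\beta d}$ and $\beta\le10^{-2}$ throughout.

**Step 1: heavy points.** For a set $A$ of inputs, let $Z_A=(s_A,r_A)$. Call $z\in\mathbb R^2$ *$A$-heavy* if $\mathbb P\{\|Z_A(\mathbf X)-z\|_\infty\le\tau\}\ge\beta^5$.

By Chebyshev's inequality, $Z_A(\mathbf X)$ leaves $[-\sqrt d/\beta,\sqrt d/\beta]^2$ with probability at most $18\beta^2$. This square is covered by at most $\beta^{-3}$ cells of side $\tau$. Every point of a cell with mass at least $\beta^5$ is heavy. Therefore
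$$\mathbb P\{Z_A(\mathbf X)\text{ is not }A\text{-heavy}\}\le19\beta^2.\tag{12}$$

Let $(A,B)$ be a partition of the inputs. Let $z,z'$ be $A$-heavy and $w,w'$ be $B$-heavy. By independence, with probability at least $\beta^{20}$, the vectors $Z_A(\mathbf X)$, $Z_A(\mathbf Y)$, $Z_B(\mathbf Y)$, $Z_B(\mathbf X)$ are within $\tau$ of $z,z',w,w'$ respectively. By (11), some such outcome has $|\Delta r|\le|\Delta s|+2\tau$. Hence
$$|(z_2-z_2')-(w_2-w_2')|\le|(z_1-z_1')-(w_1-w_1')|+10\tau.\tag{13}$$

**Step 2: heavy points leave no gaps.** Call a compact interval $I$ *admissible for $A$* if $\mathbb P(s_A\notin I)\le2\beta$ and, for each $t\in I$, there is an $A$-heavy point $(t',\Gamma_A(t))$ with $|t'-t|\le\tau$. Any resulting function $\Gamma_A$ is bounded.

We claim that the quantile interval
$$Q_A=\{t:\mathbb P(s_A\le t)\ge\beta\text{ and }\mathbb P(s_A\ge t)\ge\beta\}$$
is admissible. Fix $t\in Q_A$, let $p_t=\mathbb P(|s_A-t|\le\tau)$, and let $\psi$ be $s_A-t$ clipped to $[-\tau,\tau]$. The Poincaré inequality on the cube gives
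$$\operatorname{Var}\psi\le\pi^{-2}\mathbb E|\nabla\psi|^2\le4dp_t.$$
If $p_t\le\beta/2$, then $\psi$ takes each of the values $\pm\tau$ with probability at least $\beta/2$, so $\operatorname{Var}\psi\ge\beta\tau^2$. In all cases,
$$p_t\ge\min\{\beta/2,\ \beta\tau^2/(4d)\}\ge25\beta^2.$$
Comparison with (12) gives the required heavy point.

If $A=\{j\}$, every value of $Z_A$ is heavy, because $\min(1,\tau/6)\ge\sqrt\beta$. In this case the full range of $s_j$ is also admissible.

**Step 3: each group straightens the other.** Let $(A,B)$ be a partition with admissible intervals satisfying $|I_B|\le|I_A|$, and put $T=\max(|I_B|,\tau)$. By (13), for $a,a'\in I_A$ and $b,b'\in I_B$,
$$|\Gamma_A(a)-\Gamma_A(a')-\Gamma_B(b)+\Gamma_B(b')|\le|(a-a')-(b-b')|+14\tau.\tag{14}$$
If $b\pm t\in I_B$, choose $a,a'\in I_A$ with $a-a'=t$. Applying (14) twice gives
$$|\Gamma_B(b+t)-2\Gamma_B(b)+\Gamma_B(b-t)|\le28\tau.$$

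We now use the standard argument that bounded second differences imply near-linearity (cf. Whitney, 1957). Let $G$ be $\Gamma_B$ minus its affine interpolant at the endpoints of $I_B$. Let $\theta_0$ be the slope of this interpolant, with $\theta_0=0$ if $I_B$ is a point. Taking $t$ to be the distance from $b$ to the nearer endpoint gives $2|G(b)|\le\sup|G|+28\tau$. Thus $\sup|G|\le28\tau$.

Taking $a=a'$ in (14) gives $|\theta_0||I_B|\le|I_B|+14\tau$. Let $\theta$ be $\theta_0$ clipped to $[-1,1]$. Then
$$|\Gamma_B(b)-\Gamma_B(b')-\theta(b-b')|\le70\tau\qquad(b,b'\in I_B).\tag{15}$$

The corresponding quantity for $A$ is at most $84\tau$ whenever $|a-a'|\le T$. If $|a-a'|\le|I_B|$, this follows from (14) and (15) with $b-b'=a-a'$. If $|a-a'|\le\tau$, it follows from (14) with $b=b'$. Subdividing longer increments gives
$$|\Gamma_A(a)-\Gamma_A(a')-\theta(a-a')|\le84\tau(1+|a-a'|/T)\qquad(a,a'\in I_A).\tag{16}$$

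Set $\lambda=(1-\theta)/2$, so that $2\omega=r-\theta s$. Let $F_A$ be the set of points at which $s_A\in I_A$ and $Z_A$ is $A$-heavy, and define $F_B$ likewise. Each has probability at least $1-3\beta$. By (13) with $w=w'$, we have $|r_A-\Gamma_A(s_A)|\le11\tau$ on $F_A$, and similarly on $F_B$. Together with (13), (15) and (16), this gives
$$|\Delta\omega_A|\le53\tau+42\tau|\Delta s_A|/T\qquad(\mathbf x,\mathbf y\in F_A),\tag{17}$$
$$|\Delta\omega_B|\le46\tau,\qquad|\Delta u_B|\le6T,\qquad|\Delta v_B|\le6T\qquad(\mathbf x,\mathbf y\in F_B).\tag{18}$$
The last two bounds use $|\Delta s_B|\le T$ and $|\Delta r_B|\le T+10\tau$.

**Step 4: choosing the partition.** Let $j$ maximize $\operatorname{osc}(s_j)$, and call this maximum $o$.

Suppose first that $|Q_{\{j\}^c}|\le o$. Take $A=J=\{j\}$, with $I_A$ the full range of $s_j$, and take $I_B=Q_B$ and $\mu=\tau/T$. Then $F_A=\mathcal X$. Part (i) follows from (18), and the first inequality of (ii) follows from (17). By (13), $|\Delta r_J|\le|\Delta s_J|+10\tau$ for all pairs of points. This gives the second inequality of (ii).

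Suppose instead that $|Q_{\{j\}^c}|>o$. Start from $B=\{j\}$, for which $|Q_B|<|Q_{B^c}|$, and add the other inputs one at a time. Each addition changes $|Q_B|$ and $|Q_{B^c}|$ by at most $o$, and the inequality fails once $B^c$ is empty. For the last $B$ at which it holds, and $A=B^c$,
$$|Q_B|<|Q_A|\le|Q_B|+2o.$$

With probability at least $\sqrt\beta/2\ge\beta$, the variable $s_j$ is within $\tau$ of its maximum and $s_{B\setminus\{j\}}$ is at least its median. The analogous statement holds for the minimum. Hence $|Q_B|\ge o-2\tau$, and so $|Q_A|\le3|Q_B|+4\tau\le7T$, where $T=\max(|Q_B|,\tau)$.

Apply Step 3 with the two quantile intervals. Equations (17) and (18) give $|\Delta\omega|\le393\tau$ on $F_A\cap F_B$. The proposition holds with $J=\emptyset$ and $\mu=0$. ∎

## Appendix D. Proof of Proposition 3

Let $a_l=\operatorname{osc}(z_l)$, $S_l=z_l(X_l)-z_l(Y_l)$ and $S=\sum_lS_l$. The $S_l$ are independent and symmetric. Flatness gives $\mathbb P(S>D)\le2p$.

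**Step 1: each component is bounded.** Suppose $a_l>3D$. The variable $z_l(X_l)$ is within $\tau$ of either given extreme with probability at least $\min(1,\tau/3)$. Thus $\mathbb P(S_l>D)\ge\min(1,\tau^2)/9$. Since $S-S_l$ is symmetric, $\mathbb P(S>D)\ge\min(1,\tau^2)/18$. This contradicts (5) when $C_*\ge4$. Hence $a_l\le3D$ for all $l$.

**Step 2: large components are often large.** Let $A=\{l:a_l\ge\epsilon\}$ and $w=\epsilon^{1/k}$. For $l\in A$, the Landau–Kolmogorov inequality on intervals of length $w$ gives
$$\|z_l'\|_\infty\le C(a_l/w+w^{k-1})\le2Ca_l/w.$$
One extreme of $z_l$ is at least $a_l/2$ from its median. By the derivative bound, $z_l$ is within $a_l/4$ of that extreme on an interval of length $cw$. Therefore
$$p_l:=\mathbb P(S_l\ge a_l/4)\ge cw\qquad(l\in A).$$

**Step 3: a change of measure.** Put $\rho=\tau/(16\epsilon d)\le1/2$. Define a product law $\mathbb Q$ by replacing the law $P_l$ of $S_l$, for each $l\in A$, with
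$$(1-\rho)P_l+\rho P_l(\,\cdot\mid S_l\ge a_l/4).$$
Then $\mathbb E_{\mathbb Q}S\ge\rho\sum_{l\in A}a_l/4$. Bounding each Kullback–Leibler divergence by its symmetrized version gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{l\in A}\rho(1-p_l)\log\frac{1-\rho+\rho/p_l}{1-\rho}\le d\rho\log\left(1+\frac{2\rho}{cw}\right)\le C\Lambda(\epsilon,\tau).$$
Every event $E$ satisfies $\mathbb Q(E)\log\{1/\mathbb P(E)\}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. For large $C_*$, (5) thus gives $\mathbb Q(S\le D)\ge3/4$.

**Step 4: from probability to mean.** We use the Berry–Esseen theorem in the following form. A sum of independent centered variables bounded by $b$, with variance $\sigma^2$, has a distribution function within $b/\sigma$ of that of $N(0,\sigma^2)$.

Under $\mathbb Q$, the centered summands of $S$ are bounded by $6D$. Let $\sigma^2$ be the variance of $S$. If $\sigma>30D$, then $\mathbb Q(S\le\mathbb E_{\mathbb Q}S)<3/4$, so $\mathbb E_{\mathbb Q}S<D$. If $\sigma\le30D$, Chebyshev's inequality gives $\mathbb E_{\mathbb Q}S\le D+2\sigma\le61D$. Consequently,
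$$\operatorname{osc}(z)=\sum_la_l\le\epsilon d+244D/\rho\le C\epsilon d\,D/\tau.\qquad∎$$

## Appendix E. Proof of Theorem 4

Let $\Pi$ be the orthogonal projection in $L^2(\mathcal X)$ onto the span of the orthonormal functions $b_j(x_l)$. Norm equivalence for polynomials on each cell, the Cauchy–Schwarz inequality and Taylor's theorem give
$$\operatorname{osc}(z)\le C\sqrt{dm}\,\|z\|_2\quad(z\text{ in the span}),\qquad\operatorname{osc}(g-\Pi g)\le Cdm^{-k}.\tag{19}$$
The centered components satisfy $|h_l|\le1$, so $\sigma^2:=\operatorname{Var}g(\mathbf X)\le d$. The gap in $f$ is at most the gap in $g$ plus $2\delta$. If $\sigma\le1$, then (19) gives $\operatorname{osc}(g)\le C(dm^{-k}+\sqrt{dm})$, and the result follows. Assume $\sigma>1$.

**Step 1: population ranks.** Let $R(\mathbf x)=\mathbb E\operatorname{sign}\{f(\mathbf x)-f(\mathbf Y)\}$. Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. The value $R(\mathbf x)$ lies between $2\mathbb P\{g(\mathbf Y)<g(\mathbf x)-2\delta\}-1$ and $2\mathbb P\{g(\mathbf Y)\le g(\mathbf x)+2\delta\}-1$. By the Berry–Esseen theorem,
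$$\|R-\psi(g/\sigma)\|_\infty\le C(1+\delta)/\sigma.$$

Put $\gamma=\mathbb E\psi'\{g(\mathbf X)/\sigma\}$. Chebyshev's inequality gives $\gamma\ge\frac34\psi'(2)$. Since $\psi''$ is bounded, $\mathbb E\psi'[\{g_{-\{l\}}(\mathbf X)+y\}/\sigma]$ is within $C/\sigma$ of $\gamma$ for $|y|\le1$. Integrating in $y$,
$$\mathbb E[\psi\{g(\mathbf X)/\sigma\}\mid X_l=t]=\text{const}+\gamma h_l(t)/\sigma+\mathcal O(|h_l(t)|/\sigma^2).$$
The projection $\Pi$ depends only on these marginal means and annihilates constants. Since $\sum_l\|h_l\|_2^2=\sigma^2$, we conclude that
$$\|\Pi R-(\gamma/\sigma)\Pi g\|_2\le C(1+\delta)/\sigma.\tag{20}$$

**Step 2: sampling error.** Given $\mathbf x_i$, the second moment of $R_i-R(\mathbf x_i)$ is at most $1/n$. By Jensen's inequality, replacing $R_i$ by $R(\mathbf x_i)$ changes each coefficient in (6) by at most $n^{-1/2}$ in root mean square. After this replacement, each coefficient is unbiased for that of $\Pi R$ and has variance at most $1/n$. With $\hat r=\sum_l\hat r_l$,
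$$\mathbb E\|\hat r-\Pi R\|_2\le2\sqrt{kdm/n}.\tag{21}$$

Since $\hat{\mathbf x}$ minimizes $\hat r$, we have $g(\hat{\mathbf x})-\min g\le\operatorname{osc}\{g-(\sigma/\gamma)\hat r\}$. By (19)–(21), the mean of the right side is at most
$$C\left[dm^{-k}+\sqrt{dm}\left\{1+\delta+\sigma\sqrt{dm/n}\right\}\right].$$
Use $\sigma\le\sqrt d$, add $2\delta$ and divide by $d$ to obtain the first claim. For the second, take
$$m=\left\lceil\min\left[\{d/(1+\delta)^2\}^{1/(2k+1)},\ (n/d)^{1/(2k+2)}\right]\right\rceil.\qquad∎$$
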